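# TIGHT WORST-CASE BOUNDS ON FORMULATIONS FOR MIXING AND FLOW SETS WITH DIVISIBLE CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti and Wolsey used unions of polyhedra to describe the convex hull of the mixing set with $m$ rows and two divisible capacities by an extended formulation with $O(m^3)$ inequalities. We allow any fixed number $k$ of divisible capacities in each row, and an upper bound on the continuous variable. We give a formulation with $O(m^k)$ inequalities, and prove that $\Omega(m^k)$ are necessary in the worst case. If $k$ is part of the input, no compact formulation exists in general.

We also determine the worst-case size for their other two sets. It is $\Theta(m^{k+1})$ for the continuous mixing set with a fixed number $k$ of divisible capacities in each row. It is $\Theta(n^2)$ for the single node flow set with $n$ divisible capacities, for which their formulation has size $O(n^4)$.

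**Keywords:** Mixing Sets, Divisible Capacities, Unions of Polyhedra, Extension Complexity, Lot-sizing

## 1 Introduction

Given integers $1=C_1\,|\,C_2\,|\cdots|\,C_k$, a vector $b\in\mathbb Q^m$ and a bound $u\in\mathbb Q_+\cup\{\infty\}$, we ask how many inequalities are needed to describe the convex hull of

$$X^{kDIV}=\Big\{(s,y)\in\mathbb R_+\times\mathbb Z_+^{m\times k}:\ s\le u,\ \ s+\sum_{j=1}^kC_jy_{tj}\ge b_t\ \text{ for } t=1,\dots,m\Big\}.$$

This set is a relaxation of lot-sizing with $k$ batch sizes, in which $s$ is a stock variable.

An *extended formulation* of a polyhedron $P$ is a system of linear equations and inequalities whose solution set projects onto $P$. Its *size* is the number of inequalities, and the least possible size is the *extension complexity* $\mathrm{xc}(P)$. A family of formulations is *compact* if its size is polynomial in the length of the input. In the formulations that we construct, the numbers of variables and equations obey bounds of the same order as the size.

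Conforti and Wolsey [5] obtained compact formulations for three sets: the case $k=2$, $u=\infty$ of $X^{kDIV}$, a continuous mixing set with upper bound, and a single node flow set with divisible capacities. Our main result is that, for all $k\ge1$ and $m\ge 4k-2$,

$$\Big(\frac12\Big\lfloor\frac m{2k-1}\Big\rfloor\Big)^k\ \le\ \max_{C,b,u}\ \mathrm{xc}\big(\mathrm{conv}(X^{kDIV})\big)\ \le\ 2k\,(3m+6)^k .$$

We also find the worst-case order for the other two sets. In the table, $k$ is fixed and the capacities are divisible.

| Set | Size in [5] | Worst-case extension complexity |
|---|---|---|
| Mixing, two capacities | $O(m^3)$ | $\Theta(m^2)$ |
| Mixing, $k$ capacities | not treated | $\Theta(m^k)$ |
| Continuous mixing with upper bound | $O(m^2)$ | $\Theta(m^2)$ |
| Continuous mixing, $k$ capacities | not treated | $\Theta(m^{k+1})$ |
| Single node flow, $n$ arcs | $O(n^4)$ | $\Theta(n^2)$ |

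The lower bounds apply to all linear extended formulations, however they are constructed. They are proved on explicit instances whose capacities may grow with $m$ or $n$.

For the upper bound we split $X^{kDIV}$ according to the value of $s \bmod C_k$, which takes $O(m^k)$ values at the vertices. After the sign constraints on the variables $y_{tk}$ are relaxed, each piece is a Cartesian product with one knapsack polyhedron per row. Only $O(m^{k-1})$ different knapsacks occur in a given row, so the pieces can share their variables. An exchange argument then restores the sign constraints. For the lower bound we construct $\Omega(m^k)$ valid inequalities, each a sum of $2k-1$ rounding inequalities, and bound the rectangle covering number of their slack matrix.

Formulations for unions of polyhedra go back to Balas [1], and the splitting by residues of $s$ is taken from [5]. Compact formulations for the continuous mixing set are due to Miller and Wolsey [11] and Van Vyve [14]. Later work on divisible capacities has mostly concerned rows with a *single* integer variable. For that set Zhao and de Farias [18] gave a polynomial algorithm, and Conforti, Di Summa and Wolsey [4] and Conforti and Zambelli [6] gave compact formulations for any number of capacities. When each such row also has its own continuous variable, Zhao and de Farias [19] optimize in time $O(m^{k+1})$, where $k$ is the number of distinct capacities. Together with [5], this is the closest precursor of our upper bound.

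Rows with several integer variables were studied by Sanjeevi and Kianfar [13] and Bansal and Kianfar [2], who found families of facets. The case of one row is the divisible knapsack set of Pochet and Wolsey [12]; see also Wolsey and Yaman [15]. We know of no earlier compact formulation of $\mathrm{conv}(X^{kDIV})$ for fixed $k\ge3$, of no improvement on the sizes from [5] in the table, and of no earlier superlinear lower bound for the three sets of [5].

## 2 Extended formulations, unions of products and rectangles

All data are rational. By Meyer's theorem [10], the convex hull of a nonempty mixed-integer set is then a rational polyhedron with the same recession cone as the linear relaxation. We write $a^+=\max(a,0)$ and $a\bmod c=a-c\lfloor a/c\rfloor$, and $[\,\cdot\,]$ is the $0/1$ value of a statement. Sums of sets are Minkowski sums, with $0\cdot K=\{0\}$.

**Remark 1** *For $\rho$ in a finite set, let $P^\rho=K_0^\rho\times\dots\times K_m^\rho$ be a product of nonempty convex sets. Then $(x_0,\dots,x_m)\in\mathrm{conv}(\bigcup_\rho P^\rho)$ if and only if there is a probability vector $\lambda$ with $x_t\in\sum_\rho\lambda_\rho K_t^\rho$ for all $t$. Equal sets in each sum can be merged, because $\alpha K+\beta K=(\alpha+\beta)K$ for convex $K$ and $\alpha,\beta\ge0$.*

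The next two lemmas put known properties of divisible knapsacks (compare [12, 15]) in the form that we need. In them $C_1,\dots,C_k$ are positive rationals, each an integer multiple of the previous one, and $C\cdot y=\sum_jC_jy_j$.

**Lemma 2** *Let $y\in\mathbb Z^k_+$ be supported on $\{1,\dots,j\}$. There is an integer vector $0\le\eta\le y$ with $C\cdot\eta=\min(C\cdot y,\,C_j)$.*

**Proof:** Take the items of $y$ one at a time in nonincreasing order of size, until they run out or their total reaches $C_j$. The amount still missing is always a multiple of the size of the next item, so the total never exceeds $C_j$. □

Let $K(D)=\mathrm{conv}\{y\in\mathbb Z_+^k: C\cdot y\ge D\}$. For $D\in C_1\mathbb Z_+$ and $v\in\mathbb R^k$, define

$$v(D)=(D\bmod C_2,\ \dots,\ D\bmod C_k,\ D),$$
$$E(v)=\Big\{y\in\mathbb R^k_+:\ \sum_{i\le j}C_iy_i\ge v_j\ \text{ for }j=1,\dots,k\Big\}.$$

**Lemma 3** *Let $D,D^1,\dots,D^p\in C_1\mathbb Z_+$.*

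1. *Every $y\in\mathbb Z^k_+$ with $C\cdot y=D$ belongs to $E(v(D))$.*
2. *For every probability vector $\mu$, we have $E\big(\sum_i\mu_iv(D^i)\big)\subseteq\sum_i\mu_iK(D^i)$.*

**Proof:** For $j<k$, the sum $\sum_{i\le j}C_iy_i$ is nonnegative and congruent to $D$ modulo $C_{j+1}$. This gives 1.

The right-hand side of 2. is a polyhedron with recession cone $\mathbb R^k_+$. So it suffices to compare the minima of an objective $c\ge0$ over the two sets. Put $\gamma_j=\min_{i\le j}c_i/C_i$, $\gamma_{k+1}=0$ and $v_0=0$. For $y\in E(v)$,

$$c\cdot y\ \ge\ \sum_j\gamma_jC_jy_j\ \ge\ \sum_j(\gamma_j-\gamma_{j+1})v_j\ =\ \sum_j\gamma_j(v_j-v_{j-1})\ =:\ \phi(v).$$

If $v=v(D)$, then $v_j-v_{j-1}$ is a nonnegative multiple of $C_j$. It can therefore be supplied exactly by copies of an item $i\le j$ with $c_i/C_i=\gamma_j$. Hence $K(D)$ contains a point of cost $\phi(v(D))$. As $\phi$ is linear, $\sum_i\mu_iK(D^i)$ contains a point of cost $\phi(\sum_i\mu_iv(D^i))$, and 2. follows. □

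For lower bounds we use the rectangle covering method; see [8] for a systematic account. A *rectangle* in a matrix is the product of a set of rows and a set of columns.

**Lemma 4** *(Yannakakis [16]) Take a family of points of a polyhedron $P$, and a family of valid inequalities each of which is tight somewhere on $P$. Let $S$ be the matrix of their slacks. Then the support of $S$ is a union of at most $\mathrm{xc}(P)$ rectangles.*

**Proof:** Let $Q$ be the solution set of an extended formulation of size $N$, and fix a preimage in $Q$ of each point. Each valid inequality $\iota$ defines a nonempty face of $Q$, obtained by setting some subset $J_\iota$ of the $N$ inequalities to equality. A point has positive slack in $\iota$ exactly when some member of $J_\iota$ is strict at its preimage. So each of the $N$ inequalities contributes one rectangle. □

Fix integers $k\ge1$ and $R\ge2$, and a total order $\prec$ on $\Gamma=\{0,\dots,R-1\}^k$. Let $Z$ be the set of $0/1$ arrays $z=(z_{j,a})$ with $1\le j\le k$ and $0\le a<R$. The bit-by-bit replacement in the next proof is a coupling of the kind used by McDiarmid [9].

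**Lemma 5** *Let $S$ be a nonnegative matrix with rows $(x,z)\in\Gamma\times Z$ and columns $\theta\in\Gamma$. Assume that:*

1. *$S((x,z),x)>0$ for all $x$ and $z$.*
2. *For every pair $\theta\prec x$ there is $\epsilon\in\{0,1\}^k$ such that $S((x,z),\theta)=0$ whenever $z_{j,\theta_j}=\epsilon_j$ for all $j$ with $\theta_j\ne x_j$.*

*Then the support of $S$ is not a union of fewer than $(R/2)^k$ rectangles.*

**Proof:** Choose $z\in Z$ uniformly at random. We show that every rectangle $\mathcal A\times\mathcal B$ in the support satisfies

$$\sum_{x\in\mathcal B}\Pr[(x,z)\in\mathcal A]\le2^k. \tag{1}$$

This suffices, since by 1. the left-hand sides add up to at least $R^k$ over the rectangles of a cover.

Fix $x\in\mathcal B$. For $\theta\in\mathcal B$ with $\theta\prec x$, let $\mathcal E_\theta$ be the event that $z$ takes the values prescribed in 2. If $(x,z)\in\mathcal A$, none of these events occurs.

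**Claim:** *The probability that some $\mathcal E_\theta$ occurs does not increase if all prescribed values are changed to 1.*

Make the change for one bit of $z$ at a time, in all events simultaneously, and condition on the other bits. If an event that does not involve this bit occurs, the conditional probability is 1 before and after. Otherwise, if some event involving the bit has all its other requirements met, it is at least $1/2$ before and exactly $1/2$ after. In the remaining case it is 0 before and after. This proves the claim.

Call $\theta$ *open* if $z_{j,\theta_j}=1$ for all $j$. The modified events do not involve the bits $z_{j,x_j}$. So they are jointly independent of the event that $x$ is open, which has probability $2^{-k}$. When $x$ is open, the modified event $\mathcal E_\theta$ says precisely that $\theta$ is open. Therefore

$$\Pr[(x,z)\in\mathcal A]\le2^k\Pr[x\text{ is the first open element of }\mathcal B].$$

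The events on the right are disjoint for different $x$, and (1) follows. □

## 3 Three families of sets

We begin with $X^{kDIV}$, derive the results on continuous mixing from it, and then treat the flow set.

### 3.1 A Mixing Set with $k$ Divisible Capacities

Write $y_t=(y_{t1},\dots,y_{tk})$. Let $B$ consist of $0,b_1,\dots,b_m$, together with $u$ if $u$ is finite. The recession cone of $\mathrm{conv}(X^{kDIV})$ is generated by the unit vectors of the variables $y_{tj}$, together with that of $s$ if $u=\infty$.

**Lemma 6** *Every vertex $(s,y)$ of $\mathrm{conv}(X^{kDIV})$ has the following properties:*

1. *$s-\beta\in\mathbb Z$ for some $\beta\in B$.*
2. *For each $j<k$ there is $\beta\in B$ such that $s-\beta$ is at distance less than $C_j$ from a multiple of $C_{j+1}$.*

**Proof:** If 1. fails, no constraint involving $s$ is tight, and $s$ can be moved in both directions.

Suppose that 2. fails for $j$. Then $C_j\le(s-\beta)\bmod C_{j+1}\le C_{j+1}-C_j$ for all $\beta\in B$. In particular $C_j\le s\le u-C_j$. Put $w_t=\sum_{i\le j}C_iy_{ti}$.

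If $w_t\ge C_j$, Lemma 2 gives an integer vector $0\le\eta_t\le y_t$ with $C\cdot\eta_t=C_j$.

If $w_t<C_j$, put $\eta_t=0$. The slack of row $t$ is congruent modulo $C_{j+1}$ to $w_t+((s-b_t)\bmod C_{j+1})$, which lies in $[C_j,C_{j+1})$. Being nonnegative, the slack is at least $C_j$.

Thus both points $(s\pm C_j,(y_t\mp\eta_t)_{t=1}^m)$ belong to $X^{kDIV}$, a contradiction. □

Let $\Sigma$ be the set of integers $\sum_{j<k}\sigma_jC_j$ in which each digit $\sigma_j\in\{0,\dots,C_{j+1}/C_j-1\}$ is congruent modulo $C_{j+1}/C_j$ to one of the numbers $\lfloor\beta/C_j\rfloor+e$, with $\beta\in B$ and $e\in\{-1,0,1\}$. For $k=1$ this means $\Sigma=\{0\}$. Define

$$\Omega=\{\sigma+(\beta\bmod1):\ \sigma\in\Sigma,\ \beta\in B\}\cap[0,u].$$

By Lemma 6, $s\bmod C_k\in\Omega$ at every vertex. For $\rho\in\Omega$ put

$$U_\rho=\lfloor(u-\rho)/C_k\rfloor,\qquad D_t(\rho)=\lceil b_t-\rho\rceil^+,$$

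where $U_\rho=\infty$ if $u=\infty$, and let $\mathcal D_t=\{D_t(\rho):\rho\in\Omega\}$. For a given $\sigma=\lfloor\rho\rfloor$, the number $\lceil b_t-\rho\rceil$ is either $\lceil b_t\rceil-\sigma$ or $\lceil b_t\rceil-\sigma-1$. Hence

$$|\Sigma|\le(3m+6)^{k-1},\qquad|\Omega|\le(m+2)|\Sigma|,\qquad|\mathcal D_t|\le2|\Sigma|. \tag{2}$$

Let $Y$ be the set obtained from $X^{kDIV}$ by allowing the integers $y_{1k},\dots,y_{mk}$ to be negative. The next lemma shows that their signs can be imposed after taking the convex hull. Results of this kind are known for the mixing and continuous mixing sets [3, 11], and are related to discrete convexity [17].

**Lemma 7** $\mathrm{conv}(X^{kDIV})=\mathrm{conv}(Y)\cap\{(s,y): y_{tk}\ge0\text{ for }t=1,\dots,m\}$.

**Proof:** Both sides are rational polyhedra and the inclusion $\subseteq$ is clear. So it suffices to consider a rational point of the right-hand side. It is a convex combination of points of $Y$ with rational weights, and hence the average of a finite list of points of $Y$, with repetitions allowed. We modify two members $(s,y)$ and $(s',y')$ of the list at a time, keeping their sum.

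Suppose first that $s>s'+C_k$. Replace $s,s'$ by $s-C_k,\ s'+C_k$, and replace $y_{tk},y'_{tk}$ by $y_{tk}+1,\ y'_{tk}-1$ for all $t$. The new values of $s$ lie between the old ones, so both points remain in $Y$. The sum of the squares of the $s$-values decreases. Each of these values stays in a bounded interval and in a fixed class modulo $C_k$, so the process ends. We may thus assume $|s-s'|\le C_k$ throughout the list.

Now suppose that $y_{tk}\ge y'_{tk}+2$ for some row $t$. Put $w'=\sum_{i<k}C_iy'_{ti}$. By Lemma 2 there is an integer vector $\eta\ge0$ with $\eta_k=0$, $\eta_i\le y'_{ti}$ for $i<k$, and $C\cdot\eta=\min(w',C_k)$. Replace

$$y_t\ \text{ by }\ y_t+\eta-e_k,\qquad y'_t\ \text{ by }\ y'_t-\eta+e_k.$$

The second point remains feasible because $C\cdot\eta\le C_k$. The first clearly does if $C\cdot\eta=C_k$. Otherwise $C\cdot\eta=w'$, and the new left-hand side of its row $t$ is at least

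$$s+w'+C_k(y_{tk}-1)\ \ge\ s'+w'+C_ky'_{tk}\ \ge\ b_t.$$

This step leaves the $s$-values unchanged and decreases the sum of the squares of the integers $y_{tk}$. So this process also ends.

At the end, for each $t$, the integers $y_{tk}$ in the list differ by at most 1 and have a nonnegative average. They are therefore all nonnegative, and the list lies in $X^{kDIV}$. □

**Theorem 8** *The following system, without the upper bound on $\tau$ if $u=\infty$, is an extended formulation of $\mathrm{conv}(X^{kDIV})$. Its size is at most $2k(3m+6)^k$.*

$$
\begin{gathered}
s=\sum_{\rho\in\Omega}\rho\lambda_\rho+C_k\tau,\qquad \sum_{\rho\in\Omega}\lambda_\rho=1,\qquad 0\le\tau\le\sum_{\rho\in\Omega}U_\rho\lambda_\rho\\
\sum_{j=1}^k\mu_{tDj}=\sum_{\rho:\,D_t(\rho)=D}\lambda_\rho\quad\text{for }t=1,\dots,m,\ D\in\mathcal D_t\\
y_t+\tau e_k\in E\Big(\sum_{D\in\mathcal D_t}\sum_{j=1}^k\mu_{tDj}\,v\big(C_j\lceil D/C_j\rceil\big)\Big)\quad\text{for }t=1,\dots,m\\
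y\ge0,\quad\lambda\ge0,\quad\mu\ge0.
\end{gathered}
$$

**Proof:** Let $P$ be the projection of the system onto $(s,y)$.

Take a vertex $(s,y)$ of $\mathrm{conv}(X^{kDIV})$. Put $\rho=s\bmod C_k$, $\lambda_\rho=1$ and $\tau=\lfloor s/C_k\rfloor$. Fix $t$ and let $D=D_t(\rho)$, so that $C\cdot(y_t+\tau e_k)\ge D$. Choose a minimal integer vector $0\le\eta\le y_t+\tau e_k$ with $C\cdot\eta\ge D$. Let $j$ be the least index in its support, or any index if $\eta=0$. Then $C\cdot\eta$ is a multiple of $C_j$ smaller than $D+C_j$, so it equals $C_j\lceil D/C_j\rceil$. Setting $\mu_{tDj}=1$ satisfies the constraints of row $t$, by part 1 of Lemma 3.

So $P$ contains all the vertices. In a solution we may increase any $y_{tj}$, and if $u=\infty$ we may increase $s$ by increasing $\tau$. Hence $\mathrm{conv}(X^{kDIV})\subseteq P$.

Conversely, take a solution of the system. Part 2 of Lemma 3 and the inclusion $K(C_j\lceil D/C_j\rceil)\subseteq K(D)$ give

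$$y_t+\tau e_k\in\sum_{D,j}\mu_{tDj}K(D)=\sum_\rho\lambda_\rho K(D_t(\rho)).$$

By Remark 1, the vector $(s-C_k\tau,\ \tau,\ (y_t+\tau e_k)_{t=1}^m)$ lies in the convex hull of the sets

$$\{\rho\}\times\{\tau':0\le\tau'\le U_\rho\}\times\prod_{t=1}^mK(D_t(\rho)),\qquad\rho\in\Omega.$$

Each of these is the convex hull of its points $(\rho,\tau',(\eta_t)_t)$ with $\tau'$ and all $\eta_t$ integral. For such a point, $(\rho+C_k\tau',(\eta_t-\tau'e_k)_t)$ belongs to $Y$. Thus $(s,y)\in\mathrm{conv}(Y)$. Since $y\ge0$, Lemma 7 gives $(s,y)\in\mathrm{conv}(X^{kDIV})$.

The sign constraints in the definition of $E$ are implied by $y\ge 0$ and $\tau\ge0$. So by (2) the size is at most

$$|\Omega|+k\sum_t|\mathcal D_t|+2km+2\ \le\ (4km+m+4)(3m+6)^{k-1}\ \le\ 2k(3m+6)^k.\qquad\square$$

We turn to the lower bound. Fix an integer $R\ge2$ and take $C_j=R^{j-1}$, also writing $C_{k+1}=R^k$. For real $D$, let $d_j(D)=\lfloor D/C_j\rfloor\bmod R$.

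Consider a triple of integers $(j,T,q)$ with $1\le j\le k$, $1\le T\le C_j$ and $1\le q\le R$. We associate with it

$$\chi(D)=[D\bmod C_j<T]\,[d_j(D)<q],\qquad g(D)=\int_0^D\chi,$$
$$\ell(\eta)=\sum_{i<j}C_i\eta_i+T\eta_j+Tq\sum_{i>j}\frac{C_i}{C_{j+1}}\eta_i .$$

The next lemma is a form of the two-step mixed-integer rounding inequality of Dash and Günlük [7].

**Lemma 9** *If $\eta\in\mathbb Z_+^k$, $D\in\mathbb R$ and $C\cdot\eta\ge D$, then $\ell(\eta)\ge g(D)$.*

**Proof:** The integral of $\chi$ over any interval of length $C_i$ is at most $\ell(e_i)$. For $i<j$ this holds because $\chi\le1$, and for $i=j$ because of the first factor of $\chi$. For $i>j$ it holds because $\chi$ has period $C_{j+1}$ and integral $Tq$ over a period. Cutting $[0,C\cdot\eta]$ into $\eta_i$ intervals of length $C_i$ for each $i$ gives $g(C\cdot\eta)\le\ell(\eta)$. Finally, $g$ is nondecreasing. □

Call $\ell(\eta)-g(D)$ the *excess* of $\eta$. We need its value in three cases. Let $D=L+C_j\delta+C_{j+1}H$ be a nonnegative integer, where $L=D\bmod C_j$ and $\delta=d_j(D)$. The vectors

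$$\eta^0=Le_1+\delta e_j+He_{j+1},\qquad\eta^1=(\delta+1)e_j+He_{j+1},\qquad\eta^2=(H+1)e_{j+1}$$

satisfy $C\cdot\eta\ge D$ and do not depend on $T$ or $q$. Note that $L=0$ if $j=1$. For $j=k$ we use only $\eta^0$ and $\eta^1$, with $H=0$. Since $g(D)=TqH+T\min(\delta,q)+[\delta<q]\min(L,T)$, the excess is

$$
\begin{array}{ll}
(L-T)^+&\text{for }\eta^0,\text{ if }\delta<q,\\
(T-L)^+&\text{for }\eta^1,\text{ if }\delta<q,\\
0&\text{for }\eta^2,\text{ if }\delta\ge q.
\end{array}\tag{3}
$$

**Theorem 10** *Let $k\ge1$, $R\ge2$, $C_j=R^{j-1}$ and $m\ge(2k-1)R$. There is $b\in\{0,\dots,2C_k\}^m$ such that, for every $u\ge C_k$ including $u=\infty$,*

$$\mathrm{xc}\big(\mathrm{conv}(X^{kDIV})\big)\ge(R/2)^k.$$

**Proof:** For each $a\in\{0,\dots,R-1\}$ we create $2k-1$ rows, with right-hand sides $b_t=C_k+\beta_t$:

- a row $F_{j,a}$ with $\beta_t=(R-1-a)C_j$, for each $j<k$;
- a row $G_{j,a}$ with $\beta_t=(R-a)C_j$, for each $j<k$;
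- a row $F_{k,a}$ with $\beta_t=0$.

Any remaining rows have $b_t=0$, and their variables will be zero at all the points we construct. With $\xi=C_k-s$, each row created above reads $C\cdot y_t\ge\xi+\beta_t$.

For $\theta\in\Gamma$, put $T_j=1+\sum_{i<j}\theta_iC_i$, so that $1\le T_j\le C_j$. We select a set $N(\theta)$ of $2k-1$ rows and assign a triple to each:

- $F_{j,\theta_j}$ with $(j,T_j,R-1)$, for $j<k$;
- $G_{j,\theta_j}$ with $(j,C_j,R-\theta_j)$, for $j<k$;
- $F_{k,\theta_k}$ with $(k,T_k,R)$.

For $t\in N(\theta)$, let $\chi_t,g_t,\ell_t$ be the functions associated with the triple of row $t$.

**Claim 1:** *For every real $\xi$, $\ \sum_{t\in N(\theta)}\chi_t(\xi+\beta_t)=k$.*

Write $d_j=d_j(\xi)$ and $I_j=[\xi\bmod C_j<T_j]$. Then $I_1=1$. For $j<k$ we have $\xi\bmod C_{j+1}=d_jC_j+(\xi\bmod C_j)$ and $T_{j+1}=\theta_jC_j+T_j$, so

$$I_{j+1}=[d_j<\theta_j]+[d_j=\theta_j]\,I_j.$$

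In row $F_{j,\theta_j}$ the digit $d_j(\xi+\beta_t)$ equals $R-1$ exactly when $d_j=\theta_j$. So this row contributes $[d_j\ne\theta_j]I_j$. In row $G_{j,\theta_j}$ the digit is $(d_j-\theta_j)\bmod R$, so this row contributes $[d_j\ge\theta_j]$. Together they contribute $1+I_j-I_{j+1}$. Row $F_{k,\theta_k}$ contributes $I_k$, and the sum telescopes to $k-1+I_1=k$.

**Claim 2:** *The inequality*

$$ks+\sum_{t\in N(\theta)}\ell_t(y_t)\ \ge\ \sum_{t\in N(\theta)}g_t(b_t) \tag{4}$$

*is valid for $X^{kDIV}$. Its slack is the sum of the excesses $\ell_t(y_t)-g_t(b_t-s)$ over $t\in N(\theta)$.*

Integrating Claim 1 gives $\sum_tg_t(b_t-s)=\sum_tg_t(b_t)-ks$, which is the formula for the slack. Each excess is nonnegative by Lemma 9.

Next we define a point of $X^{kDIV}$ for each $(x,z)\in\Gamma\times Z$. Put $L_j=\sum_{i<j}x_iC_i$ and $s=C_k-L_k$. Then $1\le s\le C_k$ and $\xi=L_k$. In a row $t$ with first index $j$, the integer $D=\xi+\beta_t\ge0$ satisfies $D\bmod C_j=L_j$. We choose $y_t$ among the vectors $\eta^0,\eta^1,\eta^2$ for this $D$ and $j$:

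- in $G_{j,a}$, take $\eta^0$ if $x_j\ge a$, and $\eta^2$ otherwise;
- in $F_{j,a}$ with $j\le k$ and $a\ne x_j$, take $\eta^{z_{j,a}}$;
- in $F_{j,x_j}$ with $j<k$, take $\eta^2$;
- in $F_{k,x_k}$, take $\eta^1$.

**Claim 3:** *The slack of (4) at this point is*

$$S((x,z),\theta)=[\theta_k=x_k](T_k-L_k)^+ +\sum_{j:\,\theta_j\ne x_j}\Big((1-z_{j,\theta_j})(L_j-T_j)^+ +z_{j,\theta_j}(T_j-L_j)^+\Big).$$

We apply (3) to the rows of $N(\theta)$. In $G_{j,\theta_j}$ the condition $\delta<q$ means $x_j\ge\theta_j$. The excess is zero in both cases, because $L_j<C_j$. In $F_{j,\theta_j}$ with $j<k$ the condition $\delta<q$ means $x_j\ne\theta_j$. So the excess is zero if $x_j=\theta_j$, and is the $j$-th term of the sum otherwise. In $F_{k,\theta_k}$ we have $\delta=H=0$, which gives the first term if $\theta_k=x_k$ and the $k$-th term of the sum otherwise. This proves the claim.

Order $\Gamma$ by the value of $\sum_j\theta_jC_j$. If $\theta=x$, then $T_k=L_k+1$ and the slack is 1. If $\theta\prec x$, then either $\theta_k\ne x_k$ or $T_k\le L_k$, so the first term in Claim 3 vanishes. The sum also vanishes when $z_{j,\theta_j}=[L_j>T_j]$ for all $j$ with $\theta_j\ne x_j$. Thus $S$ satisfies both assumptions of Lemma 5.

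Finally, each inequality (4) is tight at some feasible point: take a point with $x=\theta$ and replace $\eta^1$ by $\eta^0$ in row $F_{k,\theta_k}$. Lemmas 4 and 5 now give the result. □

Taking $R=\lfloor m/(2k-1)\rfloor$ in Theorem 10 gives the lower bound stated in the introduction. Together with Theorem 8 and the choice $R=4$, this yields the following.

**Proposition 11** *For every fixed $k\ge1$, the largest extension complexity of $\mathrm{conv}(X^{kDIV})$ over instances with $m$ rows is $\Theta(m^k)$, also when $u=\infty$ is imposed. For every $k$ there is an instance with $8k-4$ rows and integer data of $O(k)$ bits each whose extension complexity is at least $2^k$.*

For $k=2$ this replaces the $O(m^3)$ of [5, Proposition 12] by the optimal order $m^2$.

### 3.2 The Continuous Mixing Set with Upper Bound and $k$ Divisible Capacities

We now give each row its own continuous variable:

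$$X^{kCMIX}=\{(s,r,y)\in\mathbb R_+\times\mathbb R^m_+\times\mathbb Z_+^{m\times k}:\ s\le u,\ \ s+r_t+C\cdot y_t\ge b_t\text{ for }t=1,\dots,m\}.$$

The case $k=1$ is the first set of [5]. The next lemma uses the total unimodularity argument from the proof of [5, Theorem 11].

**Lemma 12** *Let $M$ be a positive integer such that $Mb$ is integral and $Mu$ is integral or infinite. The map $(s,r,y)\mapsto(Ms,Mr,y)$ carries $\mathrm{conv}(X^{kCMIX})$ onto the convex hull of the set $X^{(k+1)DIV}$ with capacities $1,MC_1,\dots,MC_k$, right-hand side $Mb$ and bound $Mu$.*

**Proof:** For fixed integral $y$, the constraints on $(Ms,Mr)$ have a totally unimodular matrix and an integral right-hand side. So requiring $Mr$ to be integral does not change the convex hull. With this requirement the image of the set is the stated instance, in which $Mr_t$ is the variable of capacity 1. □

**Proposition 13** *The polyhedron $\mathrm{conv}(X^{kCMIX})$ has an extended formulation of size at most $2(k+1)(3m+6)^{k+1}$. For $m\ge4k+2$ there are instances, both with $u$ finite and with $u=\infty$, whose extension complexity is at least $\big(\frac12\lfloor m/(2k+1)\rfloor\big)^{k+1}$.*

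**Proof:** The upper bound follows from Lemma 12 and Theorem 8. For the lower bound, take the instance of Theorem 10 with $k+1$ capacities, $R=\lfloor m/(2k+1)\rfloor$, and bound $R^k$ or $\infty$. Its data are integral, so it arises from an instance of $X^{kCMIX}$ as in Lemma 12 with $M=R$. □

The sets in [2, 13, 14] leave the variable of largest capacity unrestricted in sign. This does not affect the orders of growth.

**Remark 14** *With the variables $y_{tk}$ unrestricted in sign, the worst-case extension complexity is still $\Theta(m^k)$ for the mixing set with fixed $k\ge2$, and $\Theta(m^{k+1})$ for the continuous mixing set with fixed $k\ge1$.*

Indeed, Lemma 7 gives $\mathrm{xc}(\mathrm{conv}(Y))\ge\mathrm{xc}(\mathrm{conv}(X^{kDIV}))-m$. For the other direction, $\mathrm{conv}(Y)$ is pointed, so we can choose an integer $W$ such that all its vertices satisfy $y_{tk}\ge-W$ for every $t$. Then $\mathrm{conv}(Y)$ is the sum of $\mathrm{conv}(Y\cap\{y_{tk}\ge-W\text{ for all }t\})$ and its recession cone. The former is a translate of a polyhedron covered by Theorem 8, and the latter needs at most $km+2$ inequalities. The proof of Lemma 12 applies unchanged to the continuous version.

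In particular, the formulations of size $O(m^2)$ in [5, Proposition 7] and [14] are optimal in the worst case up to a constant factor.

### 3.3 A Single Node Flow Set with Divisible Capacities

Let $C_1\,|\cdots|\,C_n$ be positive integers and let $b>0$ be rational. The third set of [5] is

$$X^{FDIV}=\Big\{(s,x,y)\in\mathbb R_+\times\mathbb R^n_+\times\mathbb Z^n_+:\ s+\sum_{j=1}^nx_j\ge b,\ \ x_j\le C_jy_j\text{ for }j=1,\dots,n\Big\}.$$

The recession cone of its convex hull is generated by $(1,0,0)$ and the vectors $(0,C_je_j,e_j)$ and $(0,0,e_j)$. Put $\delta_i=b\bmod C_i$. The following is [5, Lemma 13], with the value of the total flow added. We include the argument for completeness.

**Lemma 15** *At a vertex $(s,x,y)$ of $\mathrm{conv}(X^{FDIV})$, one of the following holds:*

1. *$x_j=C_jy_j$ for all $j$, and $s+\sum_jx_j$ equals $b$ or $C_i\lceil b/C_i\rceil$ for some $i$.*
2. *$s+\sum_jx_j=b$, and there are $i\le h$ and $\alpha\in\{\delta_i,\ C_h-C_i+\delta_i\}$ such that $y_h\ge1$, $x_h=C_h(y_h-1)+\alpha$, and $x_j=C_jy_j$ for $j\ne h$.*

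**Proof:** We have $y_j=\lceil x_j/C_j\rceil$, since otherwise $y_j$ could be changed by $\pm1$. Call $j$ *partial* if $x_j<C_jy_j$; in that case $x_j>0$. If $y\ne0$, let $i$ be the least index with $y_i>0$.

Suppose that no index is partial and the total flow exceeds $b$. Then $s=0$, so the total is a multiple of $C_i$. It is less than $b+C_i$, since otherwise we could move by $\pm(0,C_ie_i,e_i)$. So 1. holds whenever no index is partial.

Suppose that $h$ is partial. Small changes of $x_h$, alone or balanced by another variable, show that the total is $b$, that $s=0$, and that no other index is partial. Write $x_h=C_h(y_h-1)+\alpha$ with $0<\alpha<C_h$. Then $\alpha\equiv b\pmod{C_i}$. If $C_i\le\alpha\le C_h-C_i$, then $i<h$ and we could move by $\pm(0,C_i(e_i-e_h),e_i)$. Hence $\alpha<C_i$ or $\alpha>C_h-C_i$, and 2. holds. □

Let $\Pi$ be the following set of at most $(n+1)^2$ triples $\pi=(\bar x^\pi,\bar y^\pi,D^\pi)$:

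- $(0,0,b)$, and $(0,0,C_i\lceil b/C_i\rceil)$ for $i=1,\dots,n$;
- $(\alpha e_h,e_h,b-\alpha)$ for $i\le h$ and $\alpha\in\{\delta_i,\ C_h-C_i+\delta_i\}$ with $\alpha\le b$.

Choose a positive integer $M$ with $Mb$ integral, and put $C_0=1/M$. Below, $K$, $E$ and $v$ refer to the capacities $C_0,\dots,C_n$.

**Theorem 16** *The following system is an extended formulation of $\mathrm{conv}(X^{FDIV})$ of size at most $n^2+5n+3$:*

$$
\begin{gathered}
x_j=C_jw_j+\sum_{\pi\in\Pi}\lambda_\pi\bar x^\pi_j,\qquad y_j\ge w_j+\sum_{\pi\in\Pi}\lambda_\pi\bar y_j^\pi\qquad\text{for }j=1,\dots,n\\
s=C_0w_0,\qquad w\in E\Big(\sum_{\pi\in\Pi}\lambda_\pi v(D^\pi)\Big),\qquad\sum_{\pi\in\Pi}\lambda_\pi=1,\qquad\lambda\ge0.
\end{gathered}
$$

**Proof:** Given a vertex, take the triple $\pi$ supplied by Lemma 15. Put $\lambda_\pi=1$, $w_0=s/C_0$, and $w_j=y_j-\bar y_j^\pi$ for $j\ge1$. Then $w\ge0$ and $\sum_{j=0}^nC_jw_j=D^\pi\in C_0\mathbb Z$, so $w_0$ is also an integer. By part 1 of Lemma 3 the system is satisfied. The generators of the recession cone are obtained by increasing $w_0$, $w_j$ or $y_j$. So the projection contains $\mathrm{conv}(X^{FDIV})$.

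Conversely, in any solution, part 2 of Lemma 3 gives $w=\sum_\pi\lambda_\pi w^\pi$ with $w^\pi\in K(D^\pi)$. For each integer point $w'$ of $K(D^\pi)$, the point

$$\big(C_0w'_0,\ (C_jw'_j+\bar x_j^\pi)_{j=1}^n,\ (w'_j+\bar y^\pi_j)_{j=1}^n\big)$$

lies in $X^{FDIV}$. Hence $(s,x,y)$ is a convex combination of such points plus a nonnegative combination of the rays $(0,0,e_j)$.

The number of inequalities is $|\Pi|+n+2(n+1)\le n^2+5n+3$. □

**Proposition 17** *For every $n\ge2$ there is an instance with $\mathrm{xc}(\mathrm{conv}(X^{FDIV}))\ge\lfloor n^2/4\rfloor$. The worst-case extension complexity is therefore $\Theta(n^2)$.*

**Proof:** Let $p=\lfloor n/2\rfloor$, $C_j=2^{j-1}$ and $b=2^p-1$. Then $\delta_i=2^{i-1}-1$ for $i\le p+1$. Let $P$ be the face of $\mathrm{conv}(X^{FDIV})$ on which $s=0$, $\sum_jx_j=b$, and $x_j=C_jy_j$ for $j\le p$. Passing to a face only adds equations to a formulation, so it suffices to bound $\mathrm{xc}(P)$.

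For $1\le l\le p<h\le n$, let inequality $(l,h)$ be

$$\sum_{j<l}x_j+x_h+\delta_l\sum_{j>p,\ j\ne h}y_j\ \ge\ \delta_l .$$

At a point of $P\cap X^{FDIV}$ it clearly holds if the last sum is positive. Otherwise $\sum_{j<l}x_j+x_h=b-\sum_{j=l}^pC_jy_j$, which is nonnegative and congruent to $\delta_l$ modulo $C_l$. So the inequality is valid for $P$.

For $1\le i\le p+1$ and $h>p$, define point $(i,h)$ of $P$ by $x_j=C_j$ and $y_j=1$ for $i\le j\le p$, $x_h=\delta_i$ and $y_h=1$, with all other coordinates zero. At this point $\sum_{j<l}x_j=(\delta_l-\delta_i)^+$. So the slack of inequality $(l,h')$ is

$$(\delta_i-\delta_l)^+\ \text{ if }h'=h,\qquad(\delta_l-\delta_i)^+\ \text{ if }h'\ne h.$$

In particular, inequality $(l,h)$ is tight at point $(l,h)$ and has positive slack at point $(l+1,h)$.

No two of these $p(n-p)$ positive entries lie in a common rectangle of the support. To see this, take $(l,h)\ne(l',h')$ with $l\le l'$. If $h=h'$, then $l<l'$ and inequality $(l',h)$ is tight at point $(l+1,h)$. If $h\ne h'$, then inequality $(l,h)$ is tight at point $(l'+1,h')$. Lemma 4 gives $\mathrm{xc}(P)\ge p(n-p)=\lfloor n^2/4\rfloor$. □
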